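# Poissonian interactions without stationarity: the minimax rates of detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two spike trains may be correlated because one neuron excites the other, or because both follow an input that is not recorded. We study this question in the parents/children model of Sansonnet and Tuleau-Malot, from one recording of length $T$, when the two spontaneous intensities are unknown functions of time. We build a multiple test of the nullity of the reproduction function whose level holds for all spontaneous intensities, whatever their size, smoothness or time scale. If they fluctuate with mean square $\sigma^2$ under the alternative, the uniform separation rate of the test, in sup norm over a Hölder ball of regularity $s$, is of order
$$\Big(\frac{\ln T}{T}\Big)^{\frac{s}{2s+1}}+\min\Big\{\sigma^2,\Big(\frac1{\ln T}\Big)^{\frac{s}{2s+1}}\Big\}.$$
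Over bounded intensities it is of order $\ln\ln T/\ln T$. The test uses neither $s$ nor $\sigma$, and we prove that no test has a better rate, even one that knows them. Thus stationarity can be dropped at no cost in rate when the fluctuations are weak or slow, whereas a strong common input replaces the sample size by its logarithm.

## 1 Introduction

When two neurons are recorded together, neurobiologists would like to know whether one of them acts on the other. An excess of coincidences does not settle the matter. Firing rates vary with the task and with the activity of many unobserved neurons, and such common variations also produce peaks in the cross-correlogram (see Brody [4] and Amarasingham *et al.* [2]).

Sansonnet and Tuleau-Malot [17] describe the action of one neuron on another by a reproduction function $h$ and give an adaptive test of its nullity. Their spontaneous intensities are constant. They stress that real recordings are not stationary, that no tool identifies the ranges of stationarity, and that this stands in the way of applications. We determine what can be detected once this assumption is removed.

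Let $\mu=(\mu_p,\mu_c)$ be two nonnegative, locally integrable functions on $\mathbb R$. Let $h\ge0$ be bounded and vanish outside $[-1,1]$. The parents form a Poisson process $N_p$ with intensity $\mu_p$. Given $N_p$, the children form a Poisson process $N_c$ with intensity
$$x\longmapsto \mu_c(x)+\sum_{U\in N_p}h(x-U).\tag{1.1}$$
We observe both processes once on $[0,T]$, denote their law by $\mathbb P_{h,\mu}$, and test
$$\mathcal H_0:\ h=0,\ \mu\text{ arbitrary},\qquad\text{against}\qquad \mathcal H_1:\ h\ne0 .$$
By conditioning, a test of level $\alpha$ keeps its level when $\mu$ is random with any joint law. So $\mathcal H_0$ contains every common input, including the input from an arbitrary hidden network upstream of the two neurons.

Most existing methods restrict this null hypothesis. Jitter methods [3] and the approach of Chen *et al.* [5] need a background that is slow compared with the interaction. Mossel and Sridhar [14] treat non-stationary Hawkes networks whose baselines are smooth and whose kernels jump at zero delay. The permutation tests of Albert *et al.* [1], whose separation rates are studied in [18], use repeated trials and test independence, so they count a random common input as an alternative. Jung and Lee [11] show that a common signal can reproduce the second-order structure of a cross-excitation, and obtain local identification from third-order cumulants.

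The closest work is that of Petrillo [15]. From one record, he tests whether a point process is a Cox process, with guaranteed level and with consistency against each fixed stationary mixing alternative. As he notes, this is a pointwise result, and no separation rate is obtained. To our knowledge, the minimax rates against such an unrestricted null hypothesis were unknown.

We obtain these rates for model (1.1), uniformly over non-stationary alternatives (Theorems 2 and 3). They show an abrupt transition. Let $w=\|h\|_1$ be the mean number of children of a parent, assumed small, and let $\sigma^2$ measure the short-term fluctuations of $\mu$.

- If $w\ge C\sigma^2$, a recording of length of order $w^{-2}$ suffices, as in the stationary model.
- If $w\le c\sigma^2$, the interaction is still detectable, but the necessary and sufficient length is $\exp(\Theta(w^{-2}))$.

Several ideas come from elsewhere. We aggregate single tests as in [9, 17]. Comparing cross-coincidences with auto-coincidences through the Cauchy–Schwarz inequality is classical in photon counting [6]. Our first statistic is related to the split test of [15], and our third belongs to the class of scores used there. Complex analysis of generating functions appears in [16]. The lower bound uses the duality between mixtures and polynomial approximation [12, 19], the Palm shift of log-Gaussian intensities [7], and complex Poisson intensities [10]. The main new ingredients are our second statistic and Lemma 5.1, which shows how accurately a common input can imitate an interaction.

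Section 2 describes the test and Section 3 states the results. Section 4 concludes, and all proofs are gathered in Section 5.

## 2 Description of the testing procedure

Assume $T\ge40$. Let $\Gamma=\{(j,k)\in\mathbb Z^2: j\ge0,\ -2^j\le k<2^j\}$. For $(j,k)\in\Gamma$, put $\delta=2^{-j}$ and
$$I_t=[t,t+\delta),\qquad J_t=[t+k\delta,\,t+(k+2)\delta),\qquad X_t=N_p(I_t),\qquad Y_t=N_c(J_t).$$
If a parent lies in $I_t$, its children with delay in $[k\delta,(k+1)\delta)$ lie in $J_t$. The time $t$ runs over
$$\mathcal T_j=\{t\in2\delta\mathbb Z\cap[8,T-8]:\ t \bmod 8\in[0,4)\},\qquad \frac{T}{8\delta}\le|\mathcal T_j|\le\frac T{4\delta}.$$
For $t\in\mathcal T_j$, the intervals $J_t,J_{t+4}$ are all disjoint, and so are the intervals $I_t,I_{t+4}$.

### 2.1 The single testing procedures

A single test is indexed by $(j,k)\in\Gamma$, two integers $i,l\ge1$ and a number $x>0$. We write $\varepsilon=2^{-i-1}$, and $\overline W$ for the average of a statistic $W_t$ over $\mathcal T_j$. There are three kinds of tests.

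**(a) Coincidences.** Let $Z_t=X_t+X_{t+4}+Y_t+Y_{t+4}$, $\pi_t=Z_t(Z_t-1)$ and
$$W^a_t=X_t+X_{t+4}+\varepsilon^2(Y_t+Y_{t+4})-\big[X_t-X_{t+4}-\varepsilon(Y_t-Y_{t+4})\big]^2 .$$
This is a centred count of cross-coincidences, from which the centred auto-coincidences are subtracted. We reject when
$$\sum_{t\in\mathcal T_j}W_t^a>\Big(2x\sum_{t\in\mathcal T_j}\pi_t^2\Big)^{1/2}.$$

**(b) Generating function.** If $X,Y$ are independent Poisson variables, then $\mathbb E[(1-\zeta)^X((1-\theta)^Y-1)]\le0$ for all $\zeta,\theta>0$. An interaction reverses this sign for suitable large $\zeta$ and $\theta$, where the variable under the expectation is unbounded. We reach such values by analytic continuation. The function
$$\zeta(z)=\frac1\varepsilon\operatorname{arsinh}\Big(\varepsilon\,\frac{1+z}{1-z}\Big)$$
maps the unit disc conformally onto the half-strip $\{\operatorname{Re}\zeta>0,\ |\operatorname{Im}\zeta|<\pi/(2\varepsilon)\}$. Let $c_{t,q}$ be the coefficient of $z^q$ in
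$$(1-\zeta(z))^{X_t}\big[(1-\zeta(z)/l)^{Y_t}-1\big].$$
Set
$$n=\Big\lfloor\frac{\ln T}6\Big\rfloor,\qquad r=\frac{l^6-\varepsilon}{l^6+\varepsilon},\qquad W_t^b=\sum_{q=0}^{n-1}(r^q-r^{2n-q})\,c_{t,q}.$$
We reject when $\overline{W^b}>2r^n+T^{1/4}\sqrt{2x/|\mathcal T_j|}$.

**(c) Bursts.** Let
$$W_t^c=2^{1-i}\binom{2l}{l}^{-1}\mathbf 1_{X_t=Y_t=l}-\mathbf 1_{X_t=2l,\,Y_t=0}-4^{-i}\,\mathbf 1_{X_t=0,\,Y_t=2l}.$$
We reject when $\overline{W^c}>\sqrt{2x/|\mathcal T_j|}$.

### 2.2 The multiple testing procedure

Fix $\alpha\in(0,1)$. The test $\Phi_\alpha$ equals $1$ when at least one single test rejects with
$$x=\ln(3/\alpha)+(2j+2+i+l)\ln2 .$$
It depends only on $\alpha$ and $T$. The proofs of power use only indices $j,i,l=O(\ln T)$.

## 3 Main theoretical results

### 3.1 Probability of first kind error

**Proposition 1.** *For every $T\ge40$ and every pair $\mu$ of nonnegative locally integrable functions, $\mathbb P_{0,\mu}(\Phi_\alpha=1)\le\alpha$.*

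### 3.2 Probability of second kind error

Power requires some assumption on $\mu$, if only that there be parents. Fix $0<a<b$ and write $\nabla f(t)=f(t+4)-f(t)$. For $\sigma\in[0,\infty]$, let $\mathcal M(\sigma)$ be the set of pairs $\mu$ such that
$$\mu_p\ge a\ \text{ on }[0,T],\qquad \frac1T\int_0^T(\mu_p+\mu_c)^4\le b^4,\qquad \frac1T\int_0^{T-4}\big[(\nabla\mu_p)^2+(\nabla\mu_c)^2\big]\le\sigma^2 .$$
The parameter $\sigma$ may depend on $T$, and the last condition is void when $\sigma\ge2b$. Let $\mathcal M_{\rm bd}$ be the set of pairs with $\mu_p\ge a$ and $\mu_p+\mu_c\le b$ on $[0,T]$. Neither class imposes any smoothness.

We measure the size of $h$ at resolution $j$ by the sup norm of its Haar approximation,
$$\eta_j(h)=\max_k\ 2^j\int_{k2^{-j}}^{(k+1)2^{-j}}h .$$

**Theorem 1.** *Let $\alpha,\beta\in(0,1)$ and $R>0$. There exist $C_*$ and $T_0$, depending only on $\alpha,\beta,a,b,R$, with the following property. If $T\ge T_0$ and $\|h\|_\infty\le R$, then $\mathbb P_{h,\mu}(\Phi_\alpha=0)\le\beta$ as soon as one of these conditions holds for some $j\ge0$:*

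- *(a) $\mu\in\mathcal M(\sigma)$ and $\eta_j(h)\ge C_*\big(\sigma^2+\sqrt{(j+1)2^j/T}\big)$;*
- *(b) $\mu\in\mathcal M(\infty)$ and $\eta_j(h)\ge C_*\sqrt{2^j/\ln T}$;*
- *(c) $\mu\in\mathcal M_{\rm bd}$ and $\eta_j(h)\ge C_*(j+\ln\ln T)/\ln T$.*

### 3.3 Uniform separation rates

Given a class $\mathcal S$ of reproduction functions, a norm, and a class $\mathcal M$, define
$$\rho(\Phi,\mathcal S,\mathcal M)=\inf\Big\{\rho>0:\ \sup_{h\in\mathcal S,\ \|h\|>\rho}\ \sup_{\mu\in\mathcal M}\mathbb P_{h,\mu}(\Phi=0)\le\beta\Big\}.$$
We consider two classes.

- The class $\mathcal B(R)=\{h:\|h\|_\infty\le R\}$ is equipped with the norm $\|h\|_1$.
- For $s>0$, the class $\mathcal C^s(R)$ consists of the $h\in\mathcal B(R)$ whose derivative of order $\lceil s\rceil-1$ is Hölder with exponent $s-\lceil s\rceil+1$ and constant $R$. It is equipped with the norm $\|h\|_\infty$.

Let $\rho_T(\mathcal S,\mathcal M)$ be given by the following table.

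| | $\mathcal M(\sigma)$ | $\mathcal M_{\rm bd}$ |
|---|---|---|
| $\mathcal B(R)$ | $T^{-1/2}+\min\{\sigma^2,(\ln T)^{-1/2}\}$ | $\ln\ln T/\ln T$ |
| $\mathcal C^s(R)$ | $(\ln T/T)^{\frac s{2s+1}}+\min\{\sigma^2,(\ln T)^{-\frac s{2s+1}}\}$ | $\ln\ln T/\ln T$ |

In the next two theorems, the constants and the threshold on $T$ depend only on $\alpha,\beta,a,b,R,s$. In particular they do not depend on $\sigma$.

**Theorem 2.** *In each of the four cases, for $T$ large enough,*
$$\rho(\Phi_\alpha,\mathcal S,\mathcal M)\le C\rho_T(\mathcal S,\mathcal M).$$

**Theorem 3.** *Assume $\alpha+\beta<1$ and $b\ge48a$. In each of the four cases, for $T$ large enough, every test $\Phi$ with $\sup_{\mu\in\mathcal M}\mathbb P_{0,\mu}(\Phi=1)\le\alpha$ satisfies*
$$\rho(\Phi,\mathcal S,\mathcal M)\ge c\,\rho_T(\mathcal S,\mathcal M).$$

The tests in Theorem 3 may depend on all the parameters, and their level is required only on $\mathcal M$. Hence neither adaptation nor validity for all $\mu$ costs anything in rate.

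When $\sigma^2=O(T^{-1/2})$, the rate over $\mathcal C^s(R)$ is the usual one for testing in sup norm [13]. This covers intensities $f(t/T)$ with $f$ Hölder of exponent $1/4$, and bounded step functions with $O(\sqrt T)$ jumps at unknown times. For larger $\sigma$ the rate is $\sigma^2$, and a longer recording does not improve it until $T$ is exponentially large. Beyond that point, $\ln T$ plays the role of the sample size.

We also recover the rate that [17] obtained under stationarity. Let $\beta_\lambda$, $\lambda\in\Gamma$, be the Haar wavelet coefficients of $h$. The weak Besov body $\mathcal W_p^*(R')$ is defined by $\sup_{v>0}v^p\,\#\{\lambda:|\beta_\lambda|>v\}\le R'^p$.

**Proposition 2.** *Let $\gamma>0$ and equip $\mathcal S=\mathcal B(R)\cap\mathcal W^*_{2/(1+2\gamma)}(R')$ with the norm $\|h\|_2$. For $T$ large enough, with $C$ independent of $T$ and $\sigma$,*
$$\rho(\Phi_\alpha,\mathcal S,\mathcal M(\sigma))\le C\Big[(\ln T/T)^{\frac\gamma{1+2\gamma}}+\min\big\{\sigma^2,(\ln T)^{-\frac\gamma{1+2\gamma}}\big\}\Big].$$

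We do not claim that this last bound is optimal.

## 4 Conclusion

In the Poissonian model, one test separates an interaction from every common input, without repeated trials and without choosing a time scale for the background. It is adaptive minimax in each of the regimes above. Theorem 3 also gives a practical warning: in the worst case, an interaction much weaker than the variance of the common input cannot be established from a recording of realistic length, by any method.

The results concern rates. We have not optimized the constants or studied the test numerically. The model is excitatory and assumes that each neuron is Poisson given its inputs. Refractory periods, self-excitation and hidden relays between the two neurons are not covered.

## 5 Proofs

The letters $c$ and $C$ denote positive constants which may change from line to line. They never depend on $T$, $j$, $\sigma$, $h$ or $\mu$.

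### 5.1 Proof of Proposition 1

We begin with two facts about $W^b_t$ that hold for every $h$. Let $|z|\le1/4$ and $y=(1+z)/(1-z)$, so that $|y-1|\le2/3$. Since $|\operatorname{arsinh}v-v|\le|v|^3/4$ for $|v|\le1/2$, and $\varepsilon\le1/4$, we have $|\zeta(z)-y|\le1/3$. Hence $|1-\zeta(z)|\le1$, and $|1-\zeta(z)/l|\le1$ by convexity. Cauchy's estimate gives $|c_{t,q}|\le2\cdot4^q$, so
$$|W_t^b|\le4^n\le T^{1/4}.\tag{5.1}$$

The generating function of $(X_t,Y_t)$ is entire. Therefore
$$F_t(z)=\mathbb E\big[(1-\zeta(z))^{X_t}\big((1-\zeta(z)/l)^{Y_t}-1\big)\big]$$
is analytic in the unit disc, with Taylor coefficients $f_q=\mathbb Ec_{t,q}$. We have
$$F_t(r)-\mathbb EW_t^b=r^n\sum_{q\ge0}r^{|q-n|}f_q .$$
When $F_t$ is bounded, the last sum is the Poisson integral at $r$ of the boundary values of $z^{-n}F_t(z)$. Consequently,
$$\sup_{|z|<1}|F_t(z)|\le2\quad\Longrightarrow\quad|\mathbb EW_t^b-F_t(r)|\le2r^n.\tag{5.2}$$

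Now let $h=0$, and put $A=\int_{I_t}\mu_p$ and $B=\int_{J_t}\mu_c$. The statistics attached to different $t\in\mathcal T_j$ are independent.

(a) Give the marks $1,-1$ to the parents in $I_t,I_{t+4}$, and the marks $-\varepsilon,\varepsilon$ to the children in $J_t,J_{t+4}$. Then $-W_t^a$ is the sum of the products of marks over ordered pairs of distinct points. Given the totals $(Z_t)$, the marks within each group are i.i.d., and the groups are independent. So $|W_t^a|\le\pi_t$, and the conditional mean of $W_t^a$ is $-\pi_t$ times a square.

(b) Here $F_t=e^{-\zeta A}(e^{-\zeta B/l}-1)$. Thus $|F_t|\le2$ and $F_t(r)\le0$, and (5.2) gives $\mathbb EW_t^b\le2r^n$.

(c) We have $|W_t^c|\le1$ and $\mathbb EW_t^c=-e^{-A-B}(A^l-2^{-i}B^l)^2/(2l)!\le0$.

By Hoeffding's inequality, applied conditionally in case (a), each single test rejects with probability at most $e^{-x}$. These bounds sum to $\alpha$. ∎

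### 5.2 Proof of Theorem 1

Fix $j$, write $\eta=\eta_j(h)\le R$ and $m=\delta\eta$, and choose $k$ attaining the maximum in $\eta_j(h)$. Let $H_t(u)=\int_{J_t}h(y-u)\,dy$. This function vanishes outside $[t-2,t+3]$, and
$$H_t\ge m\ \text{ on }I_t,\qquad H_t\le3m,\qquad\sum_{t\in2\delta\mathbb Z}H_t=\|h\|_1\le2R.\tag{5.3}$$
Statistics attached to $t$ and $t'$ are independent when $|t-t'|>9$. Hence
$$\operatorname{Var}\overline{W^b}\le CT^{-1/2},\qquad\operatorname{Var}\overline{W^c}\le CT^{-1}.\tag{5.4}$$

**Case (a).** The pair $(N_p,N_c)$ is a Poisson cluster process. Its factorial cumulant densities are as follows:

- $\mu_p(u)\prod_q h(y_q-u)$ for one parent $u$ and children $y_q$;
- $\int\mu_p(u)\prod_q h(y_q-u)\,du$ for children only, with $\mu_c$ added at order one;
- zero when there are several parents.

Let $S_t$ be the bracket in the definition of $W^a_t$. The cumulants of order two give
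$$\mathbb EW_t^a=-(\mathbb ES_t)^2+\int\mu_p\Big[2\varepsilon(\mathbf 1_{I_t}-\mathbf 1_{I_{t+4}})(H_t-H_{t+4})-\varepsilon^2(H_t-H_{t+4})^2\Big].$$
Note that $H_t=0$ on $I_{t+4}$ and $H_{t+4}=0$ on $I_t$. By (5.3), the integrals sum over $\mathcal T_j$ to at least $\varepsilon aTm/2-6\varepsilon^2RbTm$. Moreover,
$$\mathbb ES_t=-\int_{I_t}\nabla\mu_p+\varepsilon\int_{J_t}(\nabla\mu_c+h*\nabla\mu_p).$$
The Cauchy–Schwarz and Young inequalities give $\sum_t(\mathbb ES_t)^2\le C\delta T\sigma^2$. Take $l=1$ and the smallest $i$ with $\varepsilon\le a/(24Rb)$. Then
$$\sum_t\mathbb EW_t^a\ge\delta T(c\eta-C\sigma^2).\tag{5.5}$$

For the variance, attach the weight $\mu_p$ to a parent and the weight $\mu_c+h*\mu_p+R$ to a child. Each factorial cumulant density is at most the product of the weights of its points. Summing over partitions, each factorial moment density of order at most four is at most $15$ times this product.

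Let $v_t$ be the total weight of the four intervals counted in $Z_t$. Hölder's inequality gives $\sum_tv_t^2\le C\delta T$ and $\sum_tv_t^4\le C\delta^3T$. Since $|W_t^a|\le\pi_t$, for $t\ne t'$ we have
$$\mathbb E\pi_t^2\le C(v_t^2+v_t^4),\qquad|\operatorname{Cov}(W_t^a,W_{t'}^a)|\le Cv_t^2v_{t'}^2\le C(v_t^4+v_{t'}^4).$$
For each $t$, at most $C/\delta$ covariances are nonzero. So both $\mathbb E\sum_t\pi_t^2$ and $\operatorname{Var}\sum_tW_t^a$ are at most $C\delta T$. With probability at least $1-\beta$, the threshold and the deviation of $\sum_tW^a_t$ from its mean are then both at most $C\sqrt{(j+1)\delta T}$. By (5.5), the test rejects on this event if $C_*$ is large.

**Case (b).** Let $l\ge12R$ be a large integer, depending only on $a,b,R$. Choose $i$ such that $3m\le\varepsilon l\le6m$. With $\zeta=\zeta(z)$ and $\theta=\zeta/l$, conditioning on the parents gives
$$F_t(z)=\exp\Big(-\theta\int_{J_t}\mu_c-\int\mu_p\,(1-e^{-\theta H_t})-\int_{I_t}\mu_p\,\zeta e^{-\theta H_t}\Big)-\exp\Big(-\zeta\int_{I_t}\mu_p\Big).$$

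We claim that $|F_t|\le2$ on the disc, however large $\mu$ may be. Since $\operatorname{Re}\theta>0$, it suffices to check that $\operatorname{Re}(\zeta e^{-\theta H_t})\ge0$. The argument of this number is $\arg\zeta-H_t\operatorname{Im}\zeta/l$. The two terms have the same sign. Each has modulus at most $\pi/2$, because $H_t\le3m\le\varepsilon l$. Their difference therefore lies in $[-\pi/2,\pi/2]$, which proves the claim. So (5.2) applies.

At $z=r$ we have $\theta=\operatorname{arsinh}(l^6)/(\varepsilon l)$, whence
$$\frac{\ln l}{m}\le\theta\le\frac{\operatorname{arsinh}(l^6)}{3m}.$$
It follows that $\zeta e^{-\theta H_t}\le\theta$ on $I_t$, and so
$$F_t(r)\ge e^{-\theta\,\mathbb E(X_t+Y_t)}-e^{-la\theta\delta}.$$
The average of $\mathbb E(X_t+Y_t)$ over $\mathcal T_j$ is at most $b'\delta$, where $b'=8(1+2R)b$. Since $\theta\delta\ge(\ln l)/R$, we can fix $l$ so that $(la-b')\theta\delta\ge\ln2$. By Jensen's inequality,
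$$\frac1{|\mathcal T_j|}\sum_tF_t(r)\ge\tfrac12e^{-b'\theta\delta}\ge\tfrac12e^{-C_1/\eta},\qquad C_1=\tfrac13b'\operatorname{arsinh}(l^6).$$

On the other hand, $r^n\le e^{-2n\varepsilon/l^6}\le e^{-6n\delta\eta/l^7}$. Condition (b) says that $\delta\eta^2\ln T\ge C_*^2$. As $\eta\le R$, we get $r^n\le e^{-C_1/\eta}/16$ for $C_*$ large. Therefore
$$\mathbb E\overline{W^b}-2r^n\ge\tfrac14e^{-C_1/\eta}\ge\tfrac14e^{-C_1\sqrt{\ln T}}.$$
Condition (b) also bounds $1/\delta$ and $1/m$ by $C\ln T$, so $x=O(\ln\ln T)$. By (5.4), the standard deviation and the remaining part of the threshold are $O(T^{-1/4}\sqrt{\ln\ln T})$. Chebyshev's inequality concludes.

**Case (c).** Let $\kappa\ge R$ be a large constant and $l=\lceil\kappa/\eta\rceil$, so that $\kappa\delta\le ml\le2\kappa\delta$. Given the parents, $Y_t$ is Poisson with mean $\Lambda=\int_{J_t}\mu_c+\sum_UH_t(U)$. We bound the three probabilities in $\mathbb EW^c_t$. First,
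$$(2l)!\,\mathbb P(X_t=2l,Y_t=0)\le(b\delta)^{2l}.$$

Second, $\Lambda$ is stochastically smaller than $2b\delta+3mN'$, where $N'$ is Poisson with mean $5b$. All exponential moments of $N'$ are finite, so its $L^{2l}$ norm is $o(l)$. Since $l\ge\kappa/R$,
$$(2l)!\,\mathbb P(X_t=0,Y_t=2l)\le\mathbb E\Lambda^{2l}\le(o_\kappa\,\kappa\delta)^{2l},$$
where $o_\kappa$ depends only on $\kappa,b,R$ and tends to $0$ as $\kappa\to\infty$.

Third, on $\{X_t=l\}$ we have $\Lambda\ge ml$, while $\mathbb E[\Lambda\mid X_t=l]\le3Rl+2b+4bR$. By Jensen's inequality,
$$l!^2\,\mathbb P(X_t=Y_t=l)\ge e^{-b}(a\delta)^l(ml)^le^{-3Rl-2b-4bR}\ge(c'\kappa\delta^2)^l,$$
with $c'=ae^{-3R-3b-4bR}$.

Fix $\kappa$ such that $c'\kappa\ge2b^2$ and $o_\kappa\le c'/(4b)$. Choose $i$ with $2^i\le(c'\kappa/b^2)^l<2^{i+1}$. The three bounds yield
$$(2l)!\,\mathbb EW_t^c\ge\big(2-1-\tfrac14\big)(b\delta)^{2l}.$$
Condition (c) gives $l(j+\ln\ln T)\le2\kappa\ln T/C_*$. For $C_*$ large, we obtain $l\le\ln T$, $x=O(\ln T)$ and $\mathbb EW_t^c\ge T^{-1/4}/2$. The threshold and the standard deviation are $O(\sqrt{\ln T/T})$, and Chebyshev's inequality concludes. ∎

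### 5.3 Proofs of Theorem 2 and Proposition 2

Suppose that $\mathbb P_{h,\mu}(\Phi_\alpha=0)>\beta$. Then the applicable inequalities of Theorem 1 fail for every $j$. For $\mathcal B(R)$ it is enough to note that $\|h\|_1\le2\eta_0(h)$.

Let $h\in\mathcal C^s(R)$. On a dyadic interval of length $2^{-j}$, the function $h$ is within $R2^{-js}$ of a polynomial of degree less than $s$. Norms on such polynomials are equivalent and $h\ge0$, so
$$\|h\|_\infty\le C\big(\eta_j(h)+2^{-js}\big).$$
Take $2^j$ of order $(T/\ln T)^{1/(2s+1)}$ in (a), of order $(\ln T)^{1/(2s+1)}$ in (b), and of order $(\ln T)^{1/s}$ in (c). This proves Theorem 2.

For Proposition 2, put $v=\sqrt{\ln T/T}$. Then $\eta_j(h)\le C(\sigma^2+2^{j/2}v)$ for all $j$: use (a) if $2^j\le T$, and $\eta_j(h)\le R$ otherwise. For finite $\sigma$, let $j_*$ be the smallest $j\ge0$ with $2^{j/2}v\ge\sigma^2$. The Haar approximation of $h$ at level $j_*$ has $L^2$ norm at most $C(\sigma^2+v)$. For $j\ge j_*$ we have $|\beta_{(j,k)}|\le2^{-j/2}\eta_j(h)\le Cv$. The weak Besov condition gives
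$$\sum_\lambda\beta_\lambda^2\,\mathbf 1_{|\beta_\lambda|\le Cv}\le C'v^{4\gamma/(1+2\gamma)}.$$
Hence $\|h\|_2\le C(\sigma^2+v^{2\gamma/(1+2\gamma)})$. The same argument based on (b), with $v=(\ln T)^{-1/2}$ and $j_*=0$, gives $\|h\|_2\le C(\ln T)^{-\gamma/(1+2\gamma)}$. ∎

### 5.4 Proof of Theorem 3

Fix a $C^\infty$ function $h_0\ge0$, supported in $[0,1]$, with maximum $1$. Where $\rho_T$ is a sum, it suffices to bound the separation rate from below by each term.

**The stationary term.** Take $\mu_p=\mu_c=a$. For $\mathcal C^s(R)$, let $1/\delta=\lceil(T/\ln T)^{1/(2s+1)}\rceil$ and $\eta=c\delta^s$, with $c$ small. Consider
$$h^{(k)}=\eta h_0(\cdot/\delta-k),\qquad0\le k<1/\delta .$$
Reveal the parents in $[-1,T]$ and put $S_k=\sum_{U\in N_p\cap[-1,T]}h^{(k)}(\cdot-U)$. The likelihood ratios $\mathcal L_k$ with respect to $h=0$ satisfy
$$\mathbb E_0[\mathcal L_k\mathcal L_{k'}\mid N_p]=e^{V_{kk'}},\qquad V_{kk'}=\frac1a\int_0^TS_kS_{k'}\le V:=\frac1a\int_{\mathbb R}S_0^2 .$$
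We have $\mathbb EV\le CT\eta^2\delta\le Cc^2\ln T$. For $k\ne k'$ the bumps do not overlap, so $\mathbb EV_{kk'}\le aT\eta^2\delta^2\le C\delta\ln T$. The event $\Omega=\{V\le c\ln T\}$ has probability at least $1-Cc$, and
$$\mathbb E_0\Big[\mathbf 1_\Omega\Big(\delta\sum_k\mathcal L_k-1\Big)^2\Big]\le CT^c\delta\ln T\longrightarrow0 .$$
For $c$ small, the total variation distance between the null law and the mixture is less than $1-\alpha-\beta$. So some $h^{(k)}$ is missed with probability greater than $\beta$.

For $\mathcal B(R)$, take $\delta=1$, $\eta=cT^{-1/2}$ and $\Omega=\{V\le c\}$. The last expectation is then at most $e^c-1$, and the same conclusion follows.

**The terms due to the common input.** We build the recording from independent blocks. Let $\mathcal E$ be the disjoint union of $[0,1]$ and $[0,2]$. Write a continuous function on $\mathcal E$ as $\xi=(A,B)$, with sup norm $\|\xi\|$. Given $d>0$ and $\xi\ge0$, let $\mathsf P_{\eta,\xi}$ be the law of the following block: parents on $[0,1]$ have intensity $d\cdot A$, and children on $[0,2]$ have conditional intensity
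$$d\cdot\Big(B+\eta\sum_Uh_0(\cdot-U)\Big).$$

**Lemma 5.1.** *Let $q\ge1$. There are positive constants $c_0,K_0,C$, depending only on $a,h_0,q$, with the following property. Let $0<d\le a$ and $L\ge1$, let $n\ge710\,dL$ be an integer, and put $K=n/\sqrt L$. Assume that*
$$K\ge K_0,\qquad n\le K^q,\qquad0<\eta\le c_0/K .$$
*Then there exist probability measures $\Pi_0,\Pi_1$ on $\Xi^+=\{\xi:1\le\xi\le16L\}$ such that $\int\|\xi-2\|^4\,\Pi_i(\mathrm d\xi)\le C\eta^2$ for $i=0,1$, and*
$$\Big\|\int\mathsf P_{0,\xi}\,\Pi_0(\mathrm d\xi)-\int\mathsf P_{\eta,\xi}\,\Pi_1(\mathrm d\xi)\Big\|_{L^1}\le\epsilon_n:=\Big(\frac{710\,dL}n\Big)^n .$$

The lemma is proved in Section 5.5. Take $\delta\le1$ and $d=a\delta$. Draw i.i.d. pairs $(A_k,B_k)$, $k\in\mathbb Z$, from $\Pi_0$ or from $\Pi_1$. Extend them by zero outside $[0,1)$ and $[0,2)$, and set
$$\mu_p(t)=a\sum_kA_k(t/\delta-k),\qquad\mu_c(t)=a\sum_kB_k(t/\delta-k).$$
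Use $h=0$ with $\Pi_0$, and $h=a\eta h_0(\cdot/\delta)$ with $\Pi_1$. The recording is a superposition of independent rescaled blocks, of which at most $T/\delta+3$ meet $[0,T]$. The two mixtures of laws are thus at $L^1$ distance at most $(T/\delta+3)\epsilon_n$.

For $\mathcal M_{\rm bd}$, choose $\delta=L=1$, $n=K=\lceil3\ln T/\ln\ln T\rceil$ and $\eta=c/K$. Then $\epsilon_n=T^{-3+o(1)}$. Moreover $\mu_p\ge a$ and $\mu_p+\mu_c\le48a$, so $\mu$ always belongs to $\mathcal M_{\rm bd}$.

For $\mathcal M(\sigma)$ with $\sigma>0$, take $\delta=1$ if $\mathcal S=\mathcal B(R)$, and $\delta=(\ln T)^{-1/(2s+1)}$ if $\mathcal S=\mathcal C^s(R)$. Choose
$$n=\lceil2\ln T\rceil,\qquad L=\frac n{710\,e\,d},\qquad\eta=c\min(\sigma^2,1/K).$$
Then $\epsilon_n\le T^{-2}$ and $K$ is of order $\sqrt{\delta\ln T}$, which equals $\delta^{-s}$ in the Hölder case. The lemma applies with $q$ depending only on $s$. At every time, the fourth moments of $\mu_p-2a$ and $\mu_c-4a$ are at most $C\eta^2$. By Markov's inequality, under both priors,
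$$\mathbb P(\mu\notin\mathcal M(\sigma))\le C\eta^2+C\eta/\sigma^2\le Cc .$$

In all cases $h\in\mathcal S$ for $c$ small, and its norm is of order $\eta$. A test of level $\alpha$ on $\mathcal M$ rejects with probability at most $\alpha+Cc$ under the first mixture, hence at most $\alpha+Cc+o(1)$ under the second. So there is $\mu\in\mathcal M$ with
$$\mathbb P_{h,\mu}(\Phi=0)\ge1-\alpha-2Cc-o(1)>\beta .\qquad∎$$

### 5.5 Proof of Lemma 5.1

The idea is the following. If $\ln A$ and $B$ are jointly Gaussian with cross-covariance $\eta h_0(y-u)$, weighting by $A(u)$ shifts $B$ by $\eta h_0(\cdot-u)$, exactly as a parent at $u$ would. The Gaussian fields must be truncated, which leaves an error $e^{-c/\eta}$. We show by duality that a small extra mixture component reduces this error to $\epsilon_n$. Throughout, $c_0$ is taken small and then $K_0$ large.

Consider the convex set
$$\Xi=\{\xi:\ 2\le\xi\le8L,\ \max\xi\le2\min\xi\}.$$
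It contains the constant $2$ and the real ball with centre $3L$ and radius $L$.

Let $g$ be a real measurable function of the block with $|g|\le1$, and let $\Psi_\eta(\xi)=\int g\,\mathrm d\mathsf P_{\eta,\xi}$. The function $\Psi=\Psi_0$ extends to an entire function of complex $\xi$:
$$\Psi(\xi)=e^{-d\int_{\mathcal E}\xi}\sum_{k\ge0}\frac{d^k}{k!}\int_{\mathcal E^k}g(\{z_1,\dots,z_k\})\,\xi(z_1)\cdots\xi(z_k)\,\mathrm dz .\tag{5.6}$$
Put $M=\max(\sup_\Xi|\Psi|,\epsilon_n)$. The constants below do not depend on $g$.

**Step 1: growth of $\Psi$.** The homogeneous part of degree $k$ of $\Psi$ is bounded by $(6d\|\xi\|)^k/k!$. Let $P$ be the sum of the parts of degree less than $n$. With $y=\|\xi\|/(16L)$, and since $96e^2<710$,
$$|\Psi(\xi)-P(\xi)|\le\frac{(6d\|\xi\|)^n}{n!}e^{6d\|\xi\|}\le\epsilon_n\,(ye^{y-1})^n .\tag{5.7}$$
In particular $|\Psi-P|\le\epsilon_n$ and $|P|\le2M$ on $\Xi$.

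We use two classical inequalities [8, Chapter 4]. If a polynomial $p$ of degree at most $n$ is bounded by $1$ on $[0,L]$, then $|p'|\le2n^2/L$ on $[0,L]$ (Markov), and $|p(z)|\le\exp(2n\sqrt{|z|/L})$ on $\mathbb C$ (a consequence of Bernstein's ellipse bound).

For complex $\xi\ne2$, put $t=\|\xi-2\|$ and
$$\xi_1=1,\qquad\xi_2=\frac32+\frac{\operatorname{Re}\xi-2}{2t},\qquad\xi_3=\frac32+\frac{\operatorname{Im}\xi}{2t}.$$
These functions take values in $[1,2]$. Thus $2+\sum z_k\xi_k\in\Xi$ for $z\in[0,L]^3$, while $\xi$ itself corresponds to $z=(-3(1+\mathrm i)t,\,2t,\,2\mathrm it)$. Applying Bernstein's bound in each variable gives $|P(\xi)|\le2Me^{6K\sqrt{5t}}$. Together with (5.7) and $d\le n/L\le K$, this yields, for all complex $\xi$,
$$e^{d\|\xi\|}|\Psi(\xi)|\le3M\,e^{CK(1+\|\xi\|)}.\tag{5.8}$$

**Step 2: two Gaussian priors.** Expand the $4$-periodic extension of $h_0|_{[-2,2]}$ in a Fourier series. For $u\in[0,1]$ and $y\in[0,2]$, we get
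$$h_0(y-u)=\sum_{\nu\ge1}s_\nu^2\,\varphi_\nu(u)\psi_\nu(y).$$
Here $\varphi_\nu,\psi_\nu$ are real, continuous and bounded by $1$, and $s_\nu\ge0$ decays faster than any power of $\nu$. Let $S=\sum s_\nu$. Then $S\ge1$, because $\max h_0=1$.

Fix $\xi=(A,B)\in\Xi$ and put $\varrho=\min\xi$ and $\tau^2=\eta/\varrho$. With independent standard normal variables $\gamma_\nu,\gamma'_\nu$, define
$$G=\tau\sum s_\nu\gamma_\nu\varphi_\nu,\qquad G_0=\tau\sum s_\nu\gamma_\nu\psi_\nu,\qquad G_1=\tau\sum s_\nu\gamma'_\nu\psi_\nu,\qquad D_0=\tau\sum s_\nu(|\gamma_\nu|+|\gamma'_\nu|),$$
and, for $i=0,1$,
$$\xi^i=(Ae^G,\ B+\varrho G_i),\qquad w=\mathbf 1_{D_0\le1/2}\,\exp\Big(d\int A(e^G-1)\Big).$$
The event $\{D_0\le1/2\}$ has probability at least $1/2$. On this event, $\xi^i\in\Xi^+$ and $\|\xi^i-\xi\|\le4\varrho D_0$.

Let $\Pi_{i,\xi}$ be the law of $\xi^i$ under the weight $w/\mathbb Ew$. Let $\mathsf Q_{0,\xi}$ be the mixture of the laws $\mathsf P_{0,\cdot}$ under $\Pi_{0,\xi}$, and $\mathsf Q_{1,\xi}$ the mixture of the laws $\mathsf P_{\eta,\cdot}$ under $\Pi_{1,\xi}$. Write $\bar\Psi_i(\xi)=\int g\,\mathrm d\mathsf Q_{i,\xi}$. We claim that, with $c_1=1/(64S^2)$,
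$$\sup_\Xi|\bar\Psi_1-\bar\Psi_0|\le CMe^{-c_1/\eta}.\tag{5.9}$$
The factor $M$ in this bound is essential for Step 4.

*The interaction as a complex input.* Take $\chi_\nu$ uniform on the unit circle and $e_\nu$ standard exponential, all independent of each other and of the Gaussian variables. Expanding the exponential shows that
$$\mathbb E\exp(z\chi_\nu+z'\bar\chi_\nu e_\nu)=e^{zz'}\qquad(|z'|<1).\tag{5.10}$$
Put $Z=\sum s_\nu\chi_\nu\varphi_\nu$ and $Z'=\tau^2\sum s_\nu\bar\chi_\nu e_\nu\psi_\nu$. For any parents $u_1,\dots,u_k$ and any continuous $B'$, (5.10) gives
$$\mathbb E\Big[e^{Z(u_1)+\dots+Z(u_k)}\,\phi(B'+\varrho Z')\Big]=\phi\Big(B'+\eta\sum_{p\le k}h_0(\cdot-u_p)\Big)$$
whenever $\phi(B')=\exp(\int B'\,\mathrm d\mathfrak m)$, with $\mathfrak m$ a complex measure of total variation less than $1/(\eta S)$.

Take for $\mathfrak m$ the measure $-d\cdot\mathrm{Leb}$ plus small atoms at $y_1,\dots,y_{k'}$. This is allowed since $d\eta\le c_0$. Differentiating in the masses of the atoms, the identity extends to $\phi(B')=e^{-d\int B'}\prod_p B'(y_p)$, which is the likelihood of the children up to a constant factor. Summing as in (5.6), we obtain, for $A',B'\ge0$,
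$$e^{d\int A'}\Psi_\eta(A',B')=\mathbb E\Big[e^{d\int A'e^Z}\,\Psi(A'e^Z,B'+\varrho Z')\Big].$$
Fubini's theorem applies because $\|Z\|\le S$ and $\mathbb Ee^{4d\varrho\|Z'\|}<\infty$.

Now define
$$f(v_1,v_2)=e^{d\int Ae^{v_1}}\,\Psi(Ae^{v_1},B+\varrho v_2),\qquad\mathbf V_0=(G,G_0),\qquad\mathbf V_1=(G+Z,G_1+Z').$$
We have shown that
$$\bar\Psi_i(\xi)=\frac{\mathbb E[\mathbf 1_{D_0\le1/2}\,f(\mathbf V_i)]}{e^{d\int A}\,\mathbb Ew},\qquad i=0,1.\tag{5.11}$$
The denominator is at least $\mathbb P(D_0\le1/2)\ge1/2$.

*Equality of moments.* In each $\mathbf V_i$, the pairs of coefficients of $(\varphi_\nu,\psi_\nu)$ are independent across $\nu$. By (5.10), their moment generating function near the origin is $\exp(\tau^2s_\nu^2(z+z')^2/2)$ for both values of $i$. The sum of the moduli of all coefficients has finite moments of every order. By multilinear expansion, $\mathbb EQ(\mathbf V_0)=\mathbb EQ(\mathbf V_1)$ for every continuous holomorphic polynomial $Q$.

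*Taylor approximation.* Let $D=D_0+\tau^2\sum s_\nu e_\nu$. Jensen's inequality with the weights $s_\nu/S$ gives, for $y\ge0$,
$$\mathbb Ee^{yD_0}\le4e^{y^2S^2\tau^2},\qquad\text{and}\qquad\mathbb Ee^{yD}\le8e^{y^2S^2\tau^2}\ \text{ if }yS\tau^2\le\tfrac12.\tag{5.12}$$
Put $\kappa=1/(16S^2\tau^2)$. Then
$$\mathbb E[e^{\kappa D}\mathbf 1_{D>1/2}]\le e^{-\kappa/2}\,\mathbb Ee^{2\kappa D}\le8e^{-\kappa/4}.$$

By (5.8), $|f(v)|\le3M\exp(CK\varrho(1+\|v_2\|))$ when $\|v_1\|\le4S$. Moreover $K\varrho\le16S^2c_0\kappa$. Set $M'=3Me^{\kappa/8}$. For $c_0$ small we thus have $|f(v)|\le M'$ when $\|v\|\le4S$, and $|f(v)|\le M'e^{\kappa\|v_2\|}$ when $\|v_1\|\le4S$. By Cauchy's estimate, the homogeneous part of degree $k$ of $f$ is at most $M'(\|v\|/(4S))^k$.

Let $Q$ be the Taylor polynomial of $f$ of degree $\lfloor\kappa\rfloor$. We have $\|\mathbf V_i\|\le S+D$, so $\|\mathbf V_i\|/(4S)\le\frac12\max(1,D)$. The second component of $\mathbf V_i$ has norm at most $D$. The first has norm at most $4S$ when $D_0\le1/2$. Separating the cases $D\le1/2$ and $D>1/2$, we get
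$$\big|\mathbf 1_{D_0\le1/2}\,f(\mathbf V_i)-Q(\mathbf V_i)\big|\le2M'2^{-\kappa}+3M'e^{\kappa D}\mathbf 1_{D>1/2}.$$
The expectation of the right side is at most $CMe^{-\kappa/8}$. Since $\varrho\ge2$, we have $\kappa/8\ge c_1/\eta$. Now (5.11) and the equality of moments prove (5.9).

**Step 3: averaging does not erase $\Psi$.** Suppose that $\Psi\le0$ on $\Xi^+$ and that $M\ge20\epsilon_n$. We claim that
$$\inf_\Xi\bar\Psi_0\le-Me^{-c_1/(2\eta)}.\tag{5.13}$$

Choose $\xi'\in\Xi$ with $\Psi(\xi')\le-0.9M$, and put $t=1/(20n^2)$. Apply Markov's polynomial inequality to $P$ on the segments joining $\xi'$ to the points of $\Xi$. It shows that $|P-P(\xi')|\le M/5$ on $(1-t)\xi'+t\Xi$. Hence $\Psi\le-M/2$ on this set, which contains the real ball of radius $tL$ around $\xi=(1-t)\xi'+3tL\in\Xi$.

Use the construction of Step 2 at this $\xi$, and let $y=t/32$. If $D_0\le y$, then $\|\xi^0-\xi\|\le32LD_0\le tL$ and $w\ge1/2$. By (5.12) and the bound $16d^2\varrho\le K^2$,
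$$\mathbb Ew\le\mathbb Ee^{4d\varrho D_0}\le4e^{S^2K^2\eta}\le4e^{S^2c_0^2/\eta}.$$
Since $\Psi\le0$ on $\Xi^+$, it follows that
$$\bar\Psi_0(\xi)\le-\frac M{16}\,e^{-S^2c_0^2/\eta}\ \mathbb P(D_0\le y).$$

It remains to bound this probability. Note that $\tau\le1$ and $y\ge K^{-2q}/640$. Let $\nu_0=\lceil\sqrt K\rceil$. By the rapid decay of $s_\nu$, the terms of $D_0$ with $\nu>\nu_0$ have total mean at most $y/4$ when $K\ge K_0$. Their sum is therefore at most $y/2$ with probability at least $1/2$. Independently, the first $2\nu_0$ Gaussian variables all have modulus at most $y/(4S)$ with probability at least $(y/(10S))^{2\nu_0}$. Thus
$$\mathbb P(D_0\le y)\ge e^{-C\sqrt K\ln K}.$$
As $1/\eta\ge K/c_0$, this proves (5.13) for $c_0$ small and $K_0$ large.

**Step 4: separation.** Let $\omega=e^{-c_1/(4\eta)}$ and consider the convex sets
$$\mathcal K_0=(1-\omega)\mathsf Q_{0,2}+\omega\operatorname{conv}\{\mathsf P_{0,\xi}:\xi\in\Xi^+\},\qquad\mathcal K_1=(1-\omega)\mathsf Q_{1,2}+\omega\operatorname{conv}\{\mathsf Q_{1,\xi}:\xi\in\Xi\}.$$
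All these laws have densities with respect to the unit Poisson process on $\mathcal E$. Let $\Delta$ be the $L^1$ distance between $\mathcal K_0$ and $\mathcal K_1$. We show that $\Delta<\epsilon_n$, and we may assume $\Delta>0$.

By the Hahn–Banach theorem, there is $g$ with $|g|\le1$ whose integral under any element of $\mathcal K_1$ exceeds its integral under any element of $\mathcal K_0$ by at least $\Delta$. Replace $g$ by $(g-\sup_{\Xi^+}\Psi)/2$. Then $|g|\le1$ still holds, and $\sup_{\Xi^+}\Psi=0$. By (5.9),
$$\frac\Delta2\le(1-\omega)\big(\bar\Psi_1(2)-\bar\Psi_0(2)\big)+\omega\inf_\Xi\bar\Psi_1\le CMe^{-c_1/\eta}+\omega\inf_\Xi\bar\Psi_0 .$$

If $M\ge20\epsilon_n$, then (5.13) bounds the right side by $M(Ce^{-c_1/\eta}-e^{-3c_1/(4\eta)})$. This is negative, a contradiction. So $M<20\epsilon_n$. Since $\bar\Psi_0\le0$, we obtain
$$\Delta\le40C\epsilon_ne^{-c_1/\eta}<\epsilon_n .$$

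Choose elements of $\mathcal K_0$ and $\mathcal K_1$ at distance at most $\epsilon_n$. Their mixing measures have the form $\Pi_i=(1-\omega)\Pi_{i,2}+\omega\Pi'_i$, with $\Pi_i'$ carried by $\Xi^+$. At $\xi=2$, the weight $w$ lies between $e^{-2a}$ and $e^{2a}$ on $\{D_0\le1/2\}$. Hence
$$\int\|\xi-2\|^4\,\Pi_i(\mathrm d\xi)\le C\,\mathbb ED_0^4+\omega(16L)^4\le C\eta^2,$$
where we used $L\le K^{2q}\le\eta^{-2q}$. ∎
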